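\documentclass[12pt, draftclsnofoot, onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\A}{\mathcal{A}}

\begin{document}

\title{When Is Queue-Threshold Sleeping Optimal for Servers with Bursty Traffic Arrival?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Queue thresholds have been claimed to give the optimal sleeping mechanism for any number of servers fed by any Markov-modulated Poisson process (MMPP). We disprove this claim and establish theorems that replace it, for pooled exponential servers with discounted costs. Thresholds are optimal for any number of servers and phases under an explicit inequality, which limits the speed of the modulation and, for a finite buffer, the gain from losing jobs. The delay cost need not be convex. For one server with an unbounded buffer and linear delay cost, no such inequality is needed if the MMPP has two observed phases, which includes the conjectured case of interrupted Poisson traffic. The same holds for slotted renewal traffic with non-increasing hazard rate. Counterexamples show that two phases cannot be replaced by three, and that the coefficient of the finite-buffer term in the inequality cannot be lowered.
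\end{abstract}

\section{Introduction}
Base stations and data-center servers draw much of their peak power while idle, so letting them sleep saves \emph{energy}. The price is a longer \emph{delay} and a start-up cost at every wake-up. A common compromise starts a server when the queue reaches one threshold and stops it when the queue falls below another.

Real traffic is \emph{bursty}, and this complicates the justification of such rules. The cost of an extra job depends on the traffic phase in which the queue will empty, because a server that is kept idle in that phase can serve the job at no extra energy. A longer queue therefore need not make service more valuable. This letter identifies conditions under which thresholds are nevertheless optimal, and shows that they can fail otherwise.

\subsection{Related Work and Main Contributions}
For Poisson arrivals, the optimal operation of one removable server goes back to Heyman \cite{heyman} and Bell \cite{bell}. Monotone hysteretic control of several service rates is studied by Lu and Serfozo \cite{lu}, Hipp and Holzbaur \cite{hipp}, and Kitaev and Serfozo \cite{kitaev}, and is applied to sleeping by Kamitsos \emph{et al.} \cite{kam}. For modulated arrivals without switching costs, structural results are due to Kumar \emph{et al.} \cite{kumar} and Xia \emph{et al.} \cite{xia}. Leng \emph{et al.} \cite{leng} consider one server with switching costs and an interrupted Poisson process (IPP) whose phase is hidden. They prove hysteresis and conjecture monotonicity in the queue length.

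The closest work is by Jiang \emph{et al.} \cite{jiang}, whose Theorem 1 asserts monotonicity for any number of servers and any MMPP with observed phase. We know of no later correction or extension. The induction in \cite{jiang} bounds a non-negative service term by a non-positive one in its equation (17), and it omits the full-buffer boundary. Our contributions are as follows.
\begin{itemize}
\item Theorem \ref{thm1} proves threshold optimality for any number of servers and phases under the explicit condition \eqref{cond}. Beyond the assertion of \cite{jiang}, it allows non-convex delay costs and shows that each server needs only two thresholds per phase, whatever the number of active servers.
\item Theorem \ref{thm2} removes the condition for one server with an unbounded buffer and linear delay cost, when the traffic is a two-phase MMPP or slotted renewal traffic with non-increasing hazard rate. For an unbounded buffer, this proves the conjecture of \cite{leng} in the observed-phase form used in \cite{jiang}. It also proves a hidden-phase version, under the slot convention of Section \ref{sec_model}.
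\item Theorem \ref{thm3} shows that \cite[Theorem 1]{jiang} is false for every number of servers, even with Poisson arrivals. Removing the buffer limit does not repair it: it then fails for one server and three phases.
\end{itemize}

\section{System Model and Problem Formulation}
\label{sec_model}
We follow \cite{jiang}. A queue holding at most $B\le\infty$ jobs is shared by $M$ servers. The state $(s,q,w)$ consists of the phase $s\in\{1,\dots,N\}$, the queue length $q$ and the number $w$ of active servers. In each slot of length $\Delta$, the controller chooses the new number $a\in\{0,\dots,M\}$ of active servers. At most one event follows: an arrival with probability $\lambda_s\Delta$, a move to phase $s'\ne s$ with probability $\sigma_{ss'}\Delta$, or, if $q>0$, a departure with probability $a\mu\Delta$. The slot costs
\begin{equation}
E(a-w)^+ + ca+H(q),
\end{equation}
where $E>0$ is the start-up energy and $c>0$ is the energy of an active server. The delay cost $H\ge0$ grows at most polynomially and satisfies $H(q+1)-H(q)\ge\omega>0$. A job that finds the buffer full is lost, and a penalty $P\ge0$ is charged in the next slot. We minimize the expected total cost with discount factor $r\in(0,1)$. The model of \cite{jiang} is the case $H(q)=\omega q$, $B<\infty$, $P=0$.

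\emph{From now on $\lambda_s$, $\sigma_{ss'}$ and $\mu$ denote the rates multiplied by $r\Delta$.} Put $\alpha=1-r$ and $\sigma_s=\sum_{s'\ne s}\sigma_{ss'}$. Let $V$ be the optimal cost, and define
\begin{equation*}
m(s,q,w)=V(s,q,w)-V(s,q-1,w),\qquad D_w(s,q)=V(s,q,w-1)-V(s,q,w),
\end{equation*}
with $m(s,0,w)=0$ and $m(s,B+1,w)=P$. The optimality equation reads
\begin{align}
V(s,q,w)&=\min_a\{E(a-w)^++V(s,q,a)+R(s,q,a)\},\label{bell}\\
R(s,q,a)&=H(q)+ca+\lambda_s m(s,q+1,a)-a\mu\, m(s,q,a)\nonumber\\
&\quad+\sum_{s'\ne s}\sigma_{ss'}V(s',q,a)-(\alpha+\sigma_s)V(s,q,a).\label{res}
\end{align}
Two facts are used throughout.
\begin{itemize}
\item[(F1)] $R\ge0$ and $0\le D_w\le E$.
\item[(F2)] Action $a$ is optimal at $(s,q,w)$ if and only if $R(s,q,a)=0$ and $V(s,q,w)=V(s,q,a)+E(a-w)^+$. In particular, optimal actions are at most $w$ if $D_{w+1}<E$, and at least $w$ if $D_w>0$.
\end{itemize}
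Indeed, taking $a=w$ in \eqref{bell} gives $R\ge0$, and the triangle inequality for the switching cost gives $V(s,q,w)\le V(s,q,a)+E(a-w)^+$. An action attains the minimum exactly when both inequalities are tight.

A stationary policy is \emph{monotone} if its action is non-decreasing in $q$. Number the servers so that the active ones are $1,\dots,w$. A \emph{threshold policy} is given by numbers $q_i^{\rm off}(s)\le q_i^{\rm on}(s)\le\infty$, both non-decreasing in $i$. It starts a sleeping server $i$ when $q\ge q_i^{\rm on}(s)$, and stops an active server $i$ when $q<q_i^{\rm off}(s)$. Such a policy is monotone and hysteretic.

For $M=1$ we also consider \emph{renewal traffic}. Each slot is independently a service slot, with probability $\mu/r$, or else a traffic slot, and its type is observed afterwards. In a service slot an active server completes a job if there is one. The phase is the age $x\in\{0,1,\dots\}$, the number of traffic slots since the last arrival. A traffic slot brings a job with probability $h_x\in(0,1)$, the hazard rate. We write $\nu=r-\mu$ and $\lambda_x=\nu h_x$.

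\section{Optimal Policy Structure}
Call a function $v(q,w)$ \emph{regular} if $v(q,w-1)-v(q,w)$ is non-decreasing in $q$ and non-increasing in $w$. The first property is the submodularity used in \cite{lu,jiang}, and the second is convexity in $w$.

If every $V(s,\cdot,\cdot)$ is regular, then a threshold policy is optimal. To see this, start a sleeping server $i$ when $D_i=E$, and stop an active server $i$ when $D_i=0$. By regularity this is a threshold policy. Its action $a$ satisfies $V(s,q,w)=V(s,q,a)+E(a-w)^+$, with $D_a>0$ unless $a=0$, and $D_{a+1}<E$ unless $a=M$. By (F2), the only optimal action at $(s,q,a)$ is $a$. Hence $R(s,q,a)=0$, and $a$ is optimal at $(s,q,w)$.

Define
\begin{equation*}
\beta_s=\alpha+\sigma_s,\qquad \kappa_s=\frac{c+\beta_sE}{\mu},\qquad \ell_s=\frac{(c-(\lambda_s+\sigma_s)E)^+}{\mu}.
\end{equation*}

\begin{theorem}
\label{thm1}
Let $M$ and $N$ be arbitrary. Suppose that, for every phase $s$,
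\begin{equation}
\label{cond}
\beta_s\kappa_s+\lambda_s(\kappa_s-P)^+\le\omega+\sum_{s'\ne s}\sigma_{ss'}\ell_{s'},
\end{equation}
where the second term on the left is omitted if $B=\infty$. Then every $V(s,\cdot,\cdot)$ is regular, and a threshold policy is optimal.
\end{theorem}

For $B=\infty$ it therefore suffices that $\beta_s(c+\beta_sE)\le\mu\omega$ for all $s$, whatever the arrival rates and the number of servers.

\begin{IEEEproof}
We treat one phase at a time by Lemma \ref{lm1} (Appendix). That lemma replaces the convexity in $q$ sought in \cite{jiang} by a weaker property: the marginal cost $m$ can decrease only while it stays above the level that justifies a further start-up.

Let $B<\infty$. Consider the functions $F(s,q,w)$ that are regular for each $s$ and satisfy
\begin{equation*}
0\le F(s,q,w-1)-F(s,q,w)\le E,\qquad F(s,q,w)-F(s,q-1,w)\ge\ell_s .
\end{equation*}
They form a closed set $\mathcal F$, which contains the function $\ell_sq$. Let $\mathcal TF$ be the optimal cost when the process ends at the first phase change with terminal cost $F$. The map $\mathcal T$ is a contraction in the maximum norm, with modulus at most $r$, and its fixed point is $V$.

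For $F\in\mathcal F$, the function $\mathcal TF(s,\cdot,\cdot)$ solves the equation of Lemma \ref{lm1} with $\beta=\beta_s$, $\lambda=\lambda_s$ and
\begin{equation*}
C(q,w)=H(q)+cw+\sum_{s'\ne s}\sigma_{ss'}F(s',q,w).
\end{equation*}
This $C$ is regular. Its increments in $w$ lie in $[c-\sigma_sE,c]$, and its increments in $q$ are at least the right side of \eqref{cond}. The lemma gives $\mathcal TF\in\mathcal F$, and hence $V\in\mathcal F$.

For $B=\infty$, use a finite buffer $B'$ with $P=\max_s\kappa_s$. From queue length $q$, the two systems coincide for $B'-q$ slots. The discounted cost of the later slots tends to zero as $B'\to\infty$, uniformly over policies. Thus the optimal costs converge pointwise, and regularity passes to the limit.
\end{IEEEproof}

If $B<\infty$ and \eqref{cond} is strict at $r=1$, a threshold policy is also optimal for the long-run average cost. Indeed, there are finitely many stationary policies, so one threshold policy is optimal along a sequence $r\uparrow1$.

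We next remove the restriction on the modulation speed for a single server. Part (a) below is classical for Poisson arrivals \cite{heyman,bell}.

\begin{theorem}
\label{thm2}
Let $M=1$, $B=\infty$ and $H(q)=\omega q$, with MMPP or renewal traffic. If $\mu\omega\le\alpha c$, it is optimal always to sleep. Otherwise:
\begin{itemize}
\item[(a)] It is never optimal to stop the server while jobs are present.
\item[(b)] For every MMPP with $N\le2$, a threshold policy is optimal.
\item[(c)] For renewal traffic with non-increasing $h_x$, a threshold policy is optimal. It stops an idle server exactly when the age is at least some fixed $x^*\le\infty$.
\end{itemize}
\end{theorem}

\begin{IEEEproof}
Write $D=D_1$, $m_w=m(\cdot,\cdot,w)$, $R_w=R(\cdot,\cdot,w)$ and $\kappa=(c+\alpha E)/\mu$. Let $\A=r(\mathbf P-I)$, where $\mathbf P$ is the transition matrix of $(s,q)$ without service. Then $R_w=\omega q+cw-w\mu m_w-(\alpha-\A)V(\cdot,\cdot,w)$, so
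\begin{equation}
\label{diff}
R_0-R_1=\mu m_1-c-(\alpha-\A)D .
\end{equation}
Since $\alpha-\A=I-r\mathbf P$, a \emph{maximum principle} holds: if $f$ is bounded and $(\alpha-\A)f\le0$ wherever $f>0$, then $f\le0$. It also holds on $\{q\ge1\}$, because $\mathbf P$ never lowers $q$.

Value iteration gives $0\le m_w\le\omega/\alpha$. If $\mu\omega\le\alpha c$, then wherever $D>0$ we have $R_1=0$, and $(\alpha-\A)D\le0$ by \eqref{diff}. Thus $D\equiv0$ and sleeping is optimal. Assume now that $\mu\omega>\alpha c$.

\textbf{Part (a):} If $R_0(s,q)>0$, then $D=E$, $R_1=0$ and $\A D\le0$ at $(s,q)$. By \eqref{diff}, $m_1>\kappa$ there, so $q\ge1$. Since $m_0-m_1=D(s,q)-D(s,q-1)$, we obtain
\begin{equation}
\label{start}
R_0>0\ \Longrightarrow\ q\ge1\text{ and }m_0\ge m_1>\kappa .
\end{equation}
For $q\ge1$, subtracting $R_0(s,q-1)\ge0$ from $R_0(s,q)$ gives
\begin{equation}
\label{wait}
R_0=0\ \Longrightarrow\ (\alpha-\A)m_0\ge\omega .
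\end{equation}
The maximum principle, applied to $\min\{\kappa,\omega/\alpha\}-m_0$, shows that $m_0\ge\min\{\kappa,\omega/\alpha\}>c/\mu$ for $q\ge1$. Suppose that $D(s,q)=0$ with $q\ge1$. Then $R_0=0$, $\A D\ge0$ and $m_1\ge m_0>c/\mu$ at that point, so \eqref{diff} gives $R_1<0$, which is impossible. Hence $D>0$ and $R_1=0$ for $q\ge1$, proving (a).

\textbf{A criterion:} Put $g=m_1$ for $q\ge1$, and $g(s,0)=R_1(s,0)/\mu$. If $g(s,0)>0$, then $D(s,0)=0$. With \eqref{diff}, this gives $0\le g(s,0)\le c/\mu$. Differencing $R_1$ in $q$, and rewriting \eqref{diff}, we get
\begin{align}
(\alpha-\A)g(s,q)+\mu[g(s,q)-g(s,q-1)]&=\omega,&&q\ge1,\label{geq}\\
\mu g-c-(\alpha-\A)D&=R_0,&&q\ge0.\label{deq}
\end{align}
It suffices to prove that, for $q\ge1$,
\begin{equation}
\label{crit}
g(s,q)>c/\mu\ \Longrightarrow\ g(s,q)\ge g(s,q-1).
\end{equation}
Indeed, wherever $m_1>m_0$, we have $R_0=0$ by \eqref{start}, and $g>c/\mu$. Then \eqref{wait}, \eqref{geq} and \eqref{crit} give $(\alpha-\A)(m_1-m_0)\le0$. The maximum principle yields $m_1\le m_0$, which is regularity for $M=1$.

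\textbf{Part (b):} We may take $N=2$, since a single phase can be duplicated. We use the first-passage matrix of Neuts \cite{neuts}. Let $\tau$ be the number of slots that an always active server needs to lower the queue by one, and let $G_{ss'}=\mathbb E_s[r^\tau;\text{ the phase at }\tau\text{ is }s']$. The bounded function $u=\omega/\alpha-g\ge0$ solves \eqref{geq} with right side zero, so $u(\cdot,q)=G^qu(\cdot,0)$. Conditioning on the first slot gives
\begin{equation*}
[(\alpha+\mu)I-\Sigma+\Lambda-\Lambda G]\,G=\mu I,
\end{equation*}
where $\Sigma$ is the phase generator and $\Lambda=\mathrm{diag}(\lambda_1,\lambda_2)$. The matrix in brackets has non-positive off-diagonal entries and positive row sums, so its determinant is positive. Thus the non-negative $2\times2$ matrix $G$ has two real eigenvalues $\theta_1,\theta_2\in(0,1)$.

The increments of $g(s,\cdot)$ therefore have the form $A_1\theta_1^q+A_2\theta_2^q$ or $(A_1+A_2q)\theta_1^q$, and change sign at most once. Suppose that $g(s,q)<g(s,q-1)$. Since $g(s,\cdot)$ tends to its upper bound $\omega/\alpha$, some later increment is positive. No earlier increment can then be positive, so $g(s,q)\le g(s,0)\le c/\mu$. This proves \eqref{crit}.

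\textbf{Part (c):} Let $\delta=D(0,1)$. By \eqref{start} and \eqref{deq},
\begin{equation*}
\mu g(x,0)=c-\lambda_x\delta+(\alpha+\nu)D(x,0)-(\nu-\lambda_x)D(x+1,0).
\end{equation*}
Let $x^*$ be the first age with $\lambda_x\delta\le c$. For $x<x^*$, the inequality $g\ge0$ forces $D(x,0)>0$, so $g(x,0)=0$. For $x\ge x^*$, $D(x,0)>0$ implies $g(x,0)=0$ and hence $(\alpha+\nu)D(x,0)\le\nu D(x+1,0)$. As $D$ is bounded, $D(x,0)=0$ for all $x\ge x^*$. This gives the stopping rule. It also shows that $g(x,0)=(c-\lambda_x\delta)^+/\mu$ is non-decreasing in $x$, so \eqref{crit} follows from Lemma \ref{lm2} (Appendix).
\end{IEEEproof}

Part (c) allows heavy-tailed interarrival times, and it covers an IPP with hidden phase. Suppose that in a traffic slot an ON source emits a job with probability $p>0$ or turns OFF with probability $p_1$, while an OFF source turns ON with probability $p_2>0$. Assume $p+p_1+p_2\le1$, as holds for short slots. After an arrival the source is known to be ON, and from then on the age determines the posterior probability $\pi_x$ of ON, as observed in \cite{leng}. We have $\pi_0=1$ and
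\begin{equation*}
\pi_{x+1}=\frac{(1-p-p_1)\pi_x+p_2(1-\pi_x)}{1-p\pi_x}.
\end{equation*}
The right side is non-decreasing in $\pi_x$, so $h_x=p\pi_x$ is non-increasing.

The last theorem shows that the hypotheses above cannot simply be dropped.

\begin{theorem}
\label{thm3}
Let $H(q)=\omega q$.
\begin{itemize}
\item[(a)] Let $N=1$. Fix $M\ge1$, $r$, $\lambda\in(0,r)$, $P\ge0$, $\omega$ and $\kappa$ with
$\alpha\kappa<\omega<\alpha\kappa+\lambda(\kappa-P)$.
For every large enough finite $B$, every small enough $\mu>0$ (depending on $B$), and all $c,E>0$ with $c+\alpha E=\mu\kappa$, no optimal policy is monotone.
\item[(b)] There is an instance with $M=1$, $B=\infty$ and an irreducible three-phase MMPP in which no optimal policy is monotone.
\end{itemize}
\end{theorem}

For $N=1$, condition \eqref{cond} is $\omega\ge\alpha\kappa+\lambda(\kappa-P)^+$. Thus (a) applies as soon as the finite-buffer term makes \eqref{cond} fail. With $P=0$, it disproves \cite[Theorem 1]{jiang}.

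\begin{IEEEproof}
\textbf{Part (a):} We omit the phase. Let $v^0$ be the cost of never serving. Its increments satisfy $(\alpha+\lambda)m^0(q)=\omega+\lambda m^0(q+1)$, so
\begin{equation*}
m^0(q)=\frac\omega\alpha-\Big(\frac\omega\alpha-P\Big)\Big(\frac{\lambda}{\alpha+\lambda}\Big)^{B+1-q}\ge0,\qquad1\le q\le B .
\end{equation*}
Put $m^0(0)=0$. Starting one server at $q=\lfloor B/2\rfloor$ and keeping it active changes the cost by
\begin{equation*}
E+\sum_{t\ge0}r^t\,\mathbb E[c-\mu m^0(Q_t)]=\mu\sum_{t\ge0}r^t\,\mathbb E[\kappa-m^0(Q_t)],
\end{equation*}
where $Q_t$ is the resulting queue length. Since $Q_t$ moves by at most one per slot, the last sum tends to $(\kappa-\omega/\alpha)/\alpha<0$ as $B\to\infty$, uniformly in $\mu$. So never serving is not optimal for large $B$.

Fix such a $B$. As $\mu\to0$, also $c,E\to0$, and $V(q,w)\to v^0(q)$. Since $m^0(B)=(\omega+\lambda P)/(\alpha+\lambda)<\kappa$, we have $m(B,0)<\kappa$ for small $\mu$. If an action $b>0$ were optimal at $(B,0)$, then (F1) and (F2) would give $m(B,b)\le m(B,0)$ and
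\begin{equation*}
0\le R(B,0)-R(B,b)=b\mu[m(B,b)-\kappa]<0 .
\end{equation*}
A monotone optimal policy would therefore choose $0$ at $(B,0)$, hence at every $(q,0)$, and would never serve from these states. This is a contradiction.

\textbf{Part (b):} Multiplying $\alpha,\mu,\omega,c$ and all rates by a common factor only rescales $R$ and \eqref{geq}--\eqref{deq}. A small factor makes all slot probabilities admissible, so we may normalize $\mu=1$. For a large integer $k$, put $n=k^{10}$, $A=n+k^6/2$ and
\begin{equation*}
(\lambda_1,\lambda_2,\lambda_3)=(1,0,\tfrac12),\qquad\omega=\tfrac12,\qquad c=n,\qquad E=n(n+1).
\end{equation*}
For now the only phase changes are $1\to2$ and $2\to3$. Their rates $\sigma_1>0$ and $\sigma_2$ are defined by
\begin{equation*}
\frac1{2\sigma_1}-\sigma_1E=A-3k^7,\qquad\sigma_2=k^{-6}.
\end{equation*}
Note that $n\sigma_1\to(\sqrt3-1)/2<1/2$ as $k\to\infty$.

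Put $U=E-D$ and $\tilde g=g-n$. Fix $k$ and let $\alpha\to0$. By \eqref{geq}, $g(s,q)$ is at most $c$ plus $\omega$ times the mean emptying time with an active server. This is $O(1+q)$ uniformly in $\alpha$. Along a subsequence, $g$, $U$ and $R_0$ therefore converge pointwise. The limits, denoted by the same letters, satisfy \eqref{geq} with $\alpha=0$, together with
\begin{equation}
\label{lim}
R_0=\tilde g-\A U\ge0,\qquad R_0U=0,\qquad0\le U\le E .
\end{equation}
Moreover $0\le g(s,0)\le n$, and $g(s,0)>0$ implies $U(s,0)=E$. We solve these relations phase by phase, using the linear growth of $g$ to exclude growing exponentials.

\emph{Phase 3.} Here $g(3,q)=g(3,0)+q$ and $U(3,q)=(U(3,q+1)-2\tilde g(3,q))^+$. Thus $U(3,q)=2\sum_{j\ge q}(n-g(3,0)-j)^+$. If $g(3,0)>0$, this gives $U(3,0)<E$, a contradiction. Hence $\tilde g(3,q)=q-n$, $U(3,0)=E$ and $U(3,q)\ge E-2nq$.

\emph{Phase 2.} Both terms of $R_0(2,0)=\tilde g(2,0)+\sigma_2(U(2,0)-E)$ are non-positive, so $\tilde g(2,0)=0$. With $y=1/(1+\sigma_2)$, equation \eqref{geq} gives $\tilde g(2,q)=q-A+Ay^q$. For large $k$ this is negative at $q=k^7$, so \eqref{lim} yields
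\begin{equation}
\label{u2}
U(2,k^7)\ge U(3,k^7)\ge E-2nk^7 .
\end{equation}

\emph{Phase 1.} Define $z\in(0,1)$ by $(1-z)^2/z=\sigma_1$, and let $\gamma=\sigma_1/(\sigma_1-(1-y)^2/y)$. Equation \eqref{geq} gives
\begin{equation*}
\tilde g(1,q)=q-A+\frac1{2\sigma_1}+\gamma Ay^q+Kz^q .
\end{equation*}
As $k\to\infty$, we have $\gamma\to1$, and $K=O(n)$ because $|\tilde g(1,0)|\le n$. Also $1-z$ is of order $k^{-5}$. Put $\psi(q)=\tilde g(1,q)-\sigma_1U(2,q)$. Uniformly in $q\ge k^6$,
\begin{equation*}
\psi(q)=q-3k^7+\sigma_1(E-U(2,q))+\gamma Ay^q+o(1).
\end{equation*}
Using \eqref{u2} for the first estimate and $y^{2k^6}\ge e^{-2}>1/8$ for the second, we find for large $k$
\begin{equation*}
\psi(k^7)<0,\qquad\psi(q)\ge k^{10}/8\quad(k^6\le q\le2k^6),\qquad\sum_{q\ge k^6}(-\psi(q))^+=O(k^{14}).
\end{equation*}

By \eqref{lim}, $R_0(1,q)=\psi(q)+(1+\sigma_1)U(1,q)-U(1,q+1)$, and so $(1+\sigma_1)U(1,q)=(U(1,q+1)-\psi(q))^+$. Hence $U(1,k^7)>0$, and iterating this recursion gives $U(1,2k^6)=O(k^{14})$. If $R_0(1,q)$ vanished for all $k^6\le q<2k^6$, then $U(1,q+1)\ge U(1,q)+\psi(q)$ on that range, giving $U(1,2k^6)\ge k^{16}/8$. For large $k$, therefore, $R_0(1,q_1)>0$ for some $q_1<2k^6<k^7$.

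The strict inequalities $R_0(1,q_1)>0$ and $U(1,k^7)>0$ hold for some $\alpha>0$ as well. Discounted values are continuous in the transition probabilities, so both persist when a small rate $3\to1$ is added. By (F2), a sleeping server in phase $1$ must be started at $q_1$ and must stay asleep at $k^7>q_1$.
\end{IEEEproof}

\section{Numerical Results}
A counterexample to \cite[Theorem 1]{jiang} can be checked by hand. Take $M=N=1$, $B=2$, $P=0$, $r=3/4$, $H(q)=60q$, $c=37$ and $E=4$. Let the arrival and service probabilities per slot both be $1/3$. With $J=V+R$, the optimality equation has the following solution.
\begin{center}
\begin{tabular}{c|cc|cc|c}
$q$&$V(q,0)$&$V(q,1)$&$J(q,0)$&$J(q,1)$&optimal action\\\hline
0&176&176&176&212&0\\
1&352&348&356&348&1\\
2&480&480&480&484&0
\end{tabular}
\end{center}
For example, $J(1,1)=97+(176+348+480)/4=348$. The optimal action is unique for both values of $w$, and it is not monotone. By continuity, the same occurs for an IPP that leaves its ON phase rarely enough.

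We also evaluate \eqref{cond} for the 15-server cellular example of \cite[Section IV]{jiang}. In our units it has $\alpha=0.001$, $\mu=0.08325$, $\lambda_{\rm ON}=0.04995$, $\lambda_{\rm OFF}=0$, $\sigma_{\rm ON}=2\sigma_{\rm OFF}=0.004995$, $c=2.5$, $E=200$ and $\omega=0.2$. For $B=\infty$ the condition reads, to three decimals, $0.266\le0.320$ in the ON phase and $0.134\le0.200$ in the OFF phase. Theorem \ref{thm1} thus applies for any number of servers. It also applies to every finite buffer when $P\ge44$. It does not decide the case $B=250$, $P=0$ computed in \cite{jiang}.

\section{Conclusions}
Queue thresholds are not optimal for every MMPP, but they are optimal for any number of servers under condition \eqref{cond}. For one server with an unbounded buffer and linear delay cost, they are optimal for all $N$-phase instances exactly when $N\le2$. In that setting they are also optimal for slotted renewal traffic with non-increasing hazard rate. We have not determined whether \eqref{cond} can be dropped for several servers with two phases, an unbounded buffer and linear delay cost.

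\appendix
\begin{lemma}[One phase]
\label{lm1}
Let $B<\infty$, $\beta>0$, $\lambda\ge0$ and $\kappa=(c+\beta E)/\mu$. Let $C$ be regular and satisfy, for some real $\underline c$,
\begin{equation*}
\underline c\le C(q,w)-C(q,w-1)\le c,\qquad C(q,w)-C(q-1,w)\ge\beta\kappa+\lambda(\kappa-P)^+ .
\end{equation*}
Suppose that $v(q,w)=\min_a\{E(a-w)^++v(q,a)+R(q,a)\}$, where
\begin{equation*}
R(q,a)=C(q,a)+\lambda m(q+1,a)-a\mu\,m(q,a)-\beta v(q,a),
\end{equation*}
and $m$, $D_w$ are formed from $v$ as in Section \ref{sec_model}. Then $v$ is regular, $0\le D_w\le E$, and $m(q,w)\ge\ell:=(\underline c-\lambda E)^+/\mu$ for $1\le q\le B$.
\end{lemma}

\begin{IEEEproof}
Facts (F1) and (F2) hold as before. Put $c_w(q)=C(q,w)-C(q,w-1)$ and $\xi_w(q)=(c_w(q)+\beta E)/\mu\le\kappa$. Both are non-increasing in $q$ and non-decreasing in $w$. Define
\begin{equation*}
L_wf(q)=\lambda\mathbf 1(q<B)[f(q+1)-f(q)]+w\mu\mathbf 1(q>0)[f(q-1)-f(q)].
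\end{equation*}
For $a<b$ and $f=v(\cdot,a)-v(\cdot,b)$,
\begin{equation}
\label{pair}
R(q,a)-R(q,b)=C(q,a)-C(q,b)-\beta f(q)+L_bf(q)+(b-a)\mu\,m(q,a).
\end{equation}

\textbf{Lower bound:} Let $m_*=m(q,w)$ be the minimum of $m$ over $1\le q\le B$ and all $w$, and suppose that $m_*<\ell$. Note that $\ell\le\kappa$. If $a$ is optimal at $(q,w)$, then $m(q,a)\le m(q,w)$, so we may assume $R(q,w)=0$. Differencing $R$ in $q$, and using $m(q+1,w)\ge m_*-(\kappa-P)^+$, gives
\begin{equation*}
0\ge\beta(\kappa-m_*)+\big\{R(q-1,w)+w\mu[m(q-1,w)-m_*]\big\}.
\end{equation*}
The braces are non-negative if $q\ge2$. They are also non-negative if $q=1$, because
\begin{align*}
R(0,w)&\ge R(0,w)-R(0,0)\\
&=C(0,w)-C(0,0)+\lambda[v(1,w)-v(1,0)]+(\lambda+\beta)[v(0,0)-v(0,w)]\\
&\ge w(\underline c-\lambda E),
\end{align*}
so that $R(0,w)\ge w\mu\ell$. This contradiction proves the bound.

We next show by induction that each $D_w$ is non-decreasing in $q$. Fix $0\le w<M$ and assume this for $D_1,\dots,D_w$. By (F2), the assumption implies:
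\begin{equation}
\label{off}
\text{if $a\le w$ is optimal at $(j,w)$, then $v(\cdot,a)=v(\cdot,w)$ on $\{0,\dots,j\}$.}
\end{equation}

\textbf{Truncated convexity:} We claim that
\begin{equation}
\label{trunc}
m(q',w)\ge\min\{m(q,w),\xi_{w+1}(q')\},\qquad0\le q<q'\le B .
\end{equation}
Since $\xi_{w+1}$ is non-increasing, it is enough to exclude the existence of $q<B$ and $\theta$ with
\begin{equation*}
m(q+1,w)<\theta<\min\{m(q,w),\xi_{w+1}(q)\}.
\end{equation*}
Suppose they exist. The lower bound gives $q\ge1$. Let $j$ minimize $v(i,w)-\theta i$ over $q\le i\le B$; then $j>q$. Let $a$ be optimal at $(j,w)$, and put $w'=\min\{a,w\}$.

We have $v(\cdot,a)+E(a-w')\ge v(\cdot,w)$, with equality at $j$. So $j$ also minimizes $v(i,a)-\theta i$ on the same range. Hence $m(j,a)\le\theta$ and $m(j+1,a)\ge\theta-(\kappa-P)^+$, which covers the case $j=B$. Using \eqref{off} in the second line below, we obtain
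\begin{align*}
0=R(j,a)&\ge C(j,a)+(\lambda-a\mu)\theta-\lambda(\kappa-P)^+-\beta v(j,a),\\
0\le R(q,w')&\le C(q,w')+(\lambda-w'\mu)\theta-\beta v(q,w).
\end{align*}
Also $v(j,a)\le v(q,w)+\theta(j-q)-E(a-w')$. Subtracting,
\begin{align*}
0\ge{}&[C(j,a)-C(q,a)-\beta\theta(j-q)-\lambda(\kappa-P)^+]\\
&+[C(q,a)-C(q,w')+(a-w')(\beta E-\mu\theta)].
\end{align*}
The first bracket is positive because $\theta<\kappa$. The second is zero if $a\le w$, and is at least $(a-w)\mu(\xi_{w+1}(q)-\theta)>0$ otherwise. This contradiction proves \eqref{trunc}.

\textbf{Induction step:} Write $D=D_{w+1}$. Suppose that $q<q'$ maximize $D(q)-D(q')$ and that the maximum is positive. Then $D$ has a local maximum at $q$ and a local minimum at $q'$, with $D(q)>0$ and $D(q')<E$.

An optimal action $b$ at $(q,w+1)$ satisfies $b\ge w+1$, and $v(\cdot,w+1)-v(\cdot,b)$ attains its upper bound $(b-w-1)E$ at $q$. Thus $f=v(\cdot,w)-v(\cdot,b)$ has a local maximum at $q$, and $f(q)\ge(b-w)D(q)$. Since $R(q,b)=0$, identity \eqref{pair} gives
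\begin{equation*}
\mu\,m(q,w)\ge c_{w+1}(q)+\beta D(q).
\end{equation*}
An optimal action $a$ at $(q',w)$ satisfies $a\le w$, and $v(\cdot,a)-v(\cdot,w)$ attains its lower bound $0$ at $q'$. Thus $v(\cdot,a)-v(\cdot,w+1)$ has a local minimum at $q'$, with value $D(q')$. Since $R(q',a)=0$, \eqref{pair} and \eqref{off} give
\begin{equation*}
\mu\,m(q',w)=\mu\,m(q',a)\le c_{w+1}(q')+\beta D(q').
\end{equation*}
So $m(q',w)$ is smaller than both $m(q,w)$ and $\xi_{w+1}(q')$, contradicting \eqref{trunc}. This completes the induction. Equivalently, $m(q,w)$ is non-increasing in $w$.

\textbf{Convexity in $w$:} Suppose that the gap between $v(q,\cdot)$ and its lower convex envelope, maximized over all $(q,w)$, is positive. At a maximizer $(q,w)$, the envelope is given by an affine minorant of $v(q,\cdot)$ that touches it at some $a<w$ and $b>w$. Its slope lies strictly between $-E$ and $0$, since otherwise (F1) would make $v(q,\cdot)$ affine on $[a,b]$. By (F2), no switch from $a$ or from $b$ is then optimal, so $R(q,a)=R(q,b)=0$.

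Write $w=ta+(1-t)b$ and $f=v(\cdot,w)-tv(\cdot,a)-(1-t)v(\cdot,b)$. This function never exceeds the gap, so it has a positive maximum at $q$. Therefore
\begin{align*}
0\le R(q,w)={}&[C(q,w)-tC(q,a)-(1-t)C(q,b)]-\beta f(q)+L_wf(q)\\
&+\mu t(w-a)[m(q,b)-m(q,a)]<0,
\end{align*}
a contradiction.
\end{IEEEproof}

\begin{lemma}[Non-increasing hazard rate]
\label{lm2}
Consider renewal traffic with non-increasing $h_x$, and let $\mu\omega>\alpha c$. Let $g$ be a bounded solution of \eqref{geq} such that $g(x,0)\le c/\mu$ is non-decreasing in $x$. Then \eqref{crit} holds.
\end{lemma}

\begin{IEEEproof}
Put $y_q=g(0,q)$. Since $\alpha+\mu+\nu=1$, equation \eqref{geq} reads
\begin{equation*}
g(x,q)=\omega+\lambda_xy_{q+1}+(\nu-\lambda_x)g(x+1,q)+\mu g(x,q-1).
\end{equation*}
Fix $x$. For bounded $\phi$ and $k\ge0$, define
\begin{equation*}
\langle\phi\rangle_k=\mu^k\sum_{n\ge0}\binom{n+k}{k}\phi(x+n)\prod_{i=0}^{n-1}(\nu-\lambda_{x+i}),\qquad t_k=\langle1\rangle_k,\qquad p_k=\langle\lambda\rangle_k>0 .
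\end{equation*}
Iterating the recursion gives
\begin{equation}
\label{rep}
g(x,q)=\sum_{k<q}(\omega t_k+p_ky_{q+1-k})+\mu\langle g(\cdot,0)\rangle_{q-1}.
\end{equation}
For any constant $\theta$, the same formula holds with $g-\theta$, $y-\theta$ and $\omega-\alpha\theta$ in place of $g$, $y$ and $\omega$.

Pascal's rule gives $\mu t_{k-1}=(\alpha+\mu)t_k+p_k$, with $\mu t_{-1}=1$, so $t_k$ decreases. The ratio of the weights in $\langle\cdot\rangle_{k+1}$ to those in $\langle\cdot\rangle_k$ increases with $n$. Hence, for non-increasing $\phi\ge0$,
\begin{equation}
\label{mlr}
\langle\phi\rangle_k/t_k\ \text{ and }\ \langle\phi\rangle_k\ \text{ are non-increasing in }k .
\end{equation}

\textbf{Age zero:} We show that $y_q$ is non-decreasing for $q\ge1$. This is an analogue of Brown's monotonicity results for renewal processes \cite{brown}, and we adapt Kaluza's log-convexity argument \cite{kaluza}. Take $x=0$, and put $u_q=\omega/\alpha-y_q$, $d_q=y_{q+1}-y_q$ and
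\begin{equation*}
Z_q=\mu\langle\omega/\alpha-g(\cdot,0)\rangle_{q-1},\qquad T_q=1-\sum_{k<q}p_k=\mu t_{q-1}+\alpha\sum_{k<q}t_k .
\end{equation*}
The ratio $t_{q-1}/T_q$ decreases. By \eqref{mlr}, $Z_q/T_q$ and $T_{q-1}/T_q=1+p_{q-1}/T_q$ are non-increasing; in particular $T$ is log-convex. Formula \eqref{rep} says that $u_q=\sum_{k<q}p_ku_{q+1-k}+Z_q$. Summation by parts turns this into
\begin{equation}
\label{abel}
\sum_{j=1}^qT_{q+1-j}d_j-d_q=T_qu_1-Z_q,\qquad q\ge1 .
\end{equation}
Since $T_1<1$ and $T_q\ge\alpha t_0>0$, there is $\eta\in(0,1)$ with $\sum_{i\ge0}\eta^iT_{1+i}=1$. Put $\hat T_q=\sum_{i\ge0}\eta^iT_{q+i}$ and $\hat Z_q=\sum_{i\ge0}\eta^iZ_{q+i}$. Then $\hat T$ is log-convex, being a sum of log-convex sequences. The ratio $\hat Z_q/\hat T_q$ is a weighted mean of $Z_j/T_j$ over $j\ge q$, with weights $\eta^jT_j$, so it is non-increasing.

Sum \eqref{abel} at $q+i$ with weights $\eta^i$. By the choice of $\eta$, every $d_j$ with $j\ge q$ cancels, leaving
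\begin{equation*}
\sum_{j=1}^{q-1}\hat T_{q+1-j}d_j=\hat T_qu_1-\hat Z_q .
\end{equation*}
Divide by $\hat T_q$ and subtract from the corresponding equation for $q+1$:
\begin{equation*}
\frac{\hat T_2}{\hat T_{q+1}}d_q=\sum_{j=1}^{q-1}\Big(\frac{\hat T_{q+1-j}}{\hat T_q}-\frac{\hat T_{q+2-j}}{\hat T_{q+1}}\Big)d_j+\frac{\hat Z_q}{\hat T_q}-\frac{\hat Z_{q+1}}{\hat T_{q+1}} .
\end{equation*}
The coefficients of the $d_j$ are non-negative by log-convexity, so $d_q\ge0$ by induction.

\textbf{General age:} Put $\Pi_q=\sum_{k<q}p_k$, with $\Pi_q=0$ for $q\le0$. By \eqref{mlr}, $\Pi_q$ is concave for $q\ge0$, hence log-concave. So $\Pi_{q-i}/\Pi_q$ is non-decreasing in $q\ge1$ for each $i\ge1$. Formula \eqref{rep} with $\theta=c/\mu$ gives
\begin{align*}
g(x,q)-c/\mu&=\Pi_q\Phi_q-\mu\langle c/\mu-g(\cdot,0)\rangle_{q-1},\\
\Phi_q&=\Big(\omega-\frac{\alpha c}\mu\Big)\frac{\sum_{k<q}t_k}{\Pi_q}+y_2-\frac c\mu+\sum_{i\ge1}d_{i+1}\frac{\Pi_{q-i}}{\Pi_q}.
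\end{align*}
Since $t_k/p_k$ is non-decreasing, so is $\sum_{k<q}t_k/\Pi_q$, and hence so is $\Phi_q$. The subtracted term in the first line is non-negative and non-increasing by \eqref{mlr}. If $q\ge2$ and $g(x,q)>c/\mu$, then $\Phi_q>0$. Hence $\Pi_q\Phi_q\ge\Pi_{q-1}\Phi_{q-1}$, and $g(x,q)\ge g(x,q-1)$. For $q=1$, \eqref{crit} follows from $g(x,0)\le c/\mu$.
\end{IEEEproof}

\end{document}
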